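# Scheduling with Bayesian Learning of Customer Rewards: Cyclic Priorities, NP-Hardness, and an Approximation Scheme at Bounded Load

Claude

*Autonomous unpublished manuscript*

A single server attends to several customer classes and learns the reward distribution of each class by serving it. An index rule is optimal if the rewards are known, and also if there are no arrivals. This paper studies the Bayes-optimal policy when learning and Poisson arrivals occur together, under exponential preemptive service, independent priors, and discounting. With two classes, the advantage of serving a class is nondecreasing in its queue length. With three, this property fails: an arrival to the class in service can make it strictly optimal to leave that class. Every tournament occurs as the pattern of optimal pairwise priorities in some stable system, so no index rule is optimal in general. Finding an optimal action is strongly NP-hard, even when all service rates are equal and one observation reveals the reward of a class. On the positive side, suppose that the offered load is bounded, and that the initial workload and mean service times are bounded relative to the discount horizon. For belief models that can be enumerated efficiently, we compute a policy that earns a fraction $1-\varepsilon$ of the optimal reward. The number of operations grows linearly with the number of classes, with a very large constant that depends on $\varepsilon$ and the load bound. The Whittle index policy, in contrast, can lose more than 15% in heavily overloaded systems.

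*Key words:* Multi-Class Queues, Bayesian Learning, Index Policies, Computational Complexity, Approximation Schemes

## 1. Introduction

A manager who is unsure what a class of customers is worth has two reasons to serve it. Service earns a reward, and that reward is evidence about the other customers of the class. Li, Peng, and Wu (2025) formulate this trade-off as a restless bandit problem. They identify its Whittle index as a Gittins index whose stopping time is confined to the busy period of the class, and they show that it increases with the queue length. They prove that the index policy is optimal for two classes when one has a known reward distribution. For general systems, they explain why it can be suboptimal and report good numerical performance.

Their work raises three questions about the optimal policy itself. Does a longer queue always strengthen the case for serving a class? Could a better index, or some other efficient rule, be exactly optimal? Can near-optimality be guaranteed with effort linear in the number of classes? We answer the first two questions, and we answer the third under a bound on the load.

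First, queue-length monotonicity holds for two classes, with arbitrary independent priors on both (Theorem 1). It fails for three classes (Theorem 2).

Second, no correction of the index can be optimal in general. Optimal pairwise priorities can form any prescribed tournament, including a cycle (Theorem 2). Computing an optimal action is strongly NP-hard (Theorem 3). The hard systems are lightly loaded and start with at most two customers per class. Each class is learned completely from one observation. The source of the difficulty is an explicit interaction between pairs of priors (Lemma 1).

Third, we give an approximation scheme whose operation count is a sum of one term per class (Theorem 4). It requires bounded load, initial workload, and mean service times, together with beliefs that can be enumerated efficiently. The classes may all differ, and no bound is imposed on the spread of their rewards or on how slowly they are learned. The scheme settles approximability under these conditions, but its constant is too large for practical use. We also exhibit overloaded systems in which the Whittle index policy earns, in the limit, at most $(1+\ln 2)/2\approx 0.847$ of the optimum (Proposition 1).

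## 2. Literature Review

This paper is related to work on index rules for queues, on learning in queues, and on the complexity of stochastic control.

The $c\mu$ rule (Cox and Smith 1961), the Gittins index (Gittins 1979), and branching bandits (Weiss 1988) give exact solutions when serving one job reveals nothing about the others. Learning a class parameter violates this condition. The index of Whittle (1988) is the standard heuristic in such cases. Guha, Munagala, and Shi (2010) give constant-factor guarantees for other families of restless bandits, and Ghosh et al. (2022) show that indexability alone does not ensure good performance. The closest work to ours is Li, Peng, and Wu (2025), whose model we adopt. Their switching curve requires one of the two classes to be known. Theorem 1 removes that requirement by propagating monotonicity through value iteration, in the manner of Hajek (1984).

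Much of the work on learning in queues bounds regret against a fully informed scheduler; see Krishnasamy et al. (2018), Lee and Vojnovic (2021), and Zhong, Birge, and Ward (2024). Our benchmark is the best policy that starts from the same prior information.

Papadimitriou and Tsitsiklis (1999) prove hardness for general restless bandits and for queueing networks. Their reductions use arbitrary arms or routing, neither of which is available here. Approximation schemes for adaptive stochastic optimization were developed by Bhalgat, Goel, and Khanna (2011), Fu, Li, and Xu (2018), and Segev and Singla (2021). We borrow their idea of grouping items by rounded signatures. Their items are used at most once, whereas our classes are revisited and change while they wait. Ma (2018) obtains a $(1/2-\varepsilon)$-approximation for finite-horizon bandits with preemption, and Zhang and Frazier (2022) obtain asymptotic guarantees for discounted restless bandits with many arms.

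Two further ideas come from elsewhere. The potential function in Lemma 1 is in the spirit of the retirement formula of Whittle (1980) and the work integral of Scully, Grosof, and Harchol-Balter (2020). Realizing a tournament with one gadget per arc echoes McGarvey (1953). We know of no earlier hardness result or approximation scheme for the present model.

## 3. The Model

### 3.1 The Scheduling Problem

There are $K$ independent classes and one preemptive server. Class $k$ has Poisson arrivals at rate $\lambda_k\ge0$ and exponential service times with rate $\mu_k>0$. Each completion yields an observed nonnegative reward. Given an unknown class parameter, these rewards are i.i.d. and independent of arrivals and service times. The priors are independent across classes.

The state is $s=(\boldsymbol q,\boldsymbol\chi)$, where $q_k$ is the number of class $k$ customers and $\chi_k$ is the belief about the class. Let $m_k<\infty$ be the expected reward under $\chi_k$. Rewards are discounted at rate $\gamma>0$, and $V(s)$ is the optimal expected reward. Idling is never needed, because service is preemptive and rewards are nonnegative.

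Define
$$\mathcal Af(s)=\sum_j\lambda_j\,[f(\boldsymbol q+\boldsymbol e_j,\boldsymbol\chi)-f(s)],\qquad \mathcal S_kf(s)=\mu_k\,\mathbb E[f(\boldsymbol q-\boldsymbol e_k,\boldsymbol\chi')-f(s)],$$
where $q_k\ge1$ and $\boldsymbol\chi'$ is the belief after one class $k$ observation. The Bellman equation is
$$\gamma V=\mathcal AV+\max_{k:\,q_k\ge1}G_k,\qquad G_k:=\mu_km_k+\mathcal S_kV, \tag{1}$$
where an empty maximum is zero. Serving class $k$ is optimal exactly when $k$ attains the maximum.

### 3.2 Index Rules

An *index rule* assigns each class a number that depends on its own state $(q_k,\chi_k)$. It serves a nonempty class with the largest number, breaking ties in a fixed order or uniformly at random. We allow the number to depend on all parameters of the system.

Up to a common positive factor, the Whittle index of Li, Peng, and Wu (2025) is
$$v_k(q_k,\chi_k)=\sup_{0<\tau\le B_k}\frac{\mathbb E\int_0^\tau e^{-\gamma t}\mu_km_k(t)\,dt}{\mathbb E\int_0^\tau e^{-\gamma t}\,dt}. \tag{2}$$
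Here class $k$ is served without interruption, $B_k$ is the time at which it empties, and $\tau$ ranges over stopping times.

## 4. The Optimal Scheduling Policy

Section 4.1 treats two classes. Section 4.2 shows what changes with more classes, and Section 4.3 draws the computational consequence.

### 4.1 Monotonicity in the Two-Class System

**Theorem 1.** *Let $K=2$. For fixed beliefs and $q_1,q_2\ge1$, the difference $G_1-G_2$ is nondecreasing in $q_1$ and nonincreasing in $q_2$.*

Thus, for each pair of beliefs, it is optimal to serve class 1 when $q_1$ reaches a threshold. The threshold may be infinite, and it is nondecreasing in $q_2$. No stability condition is needed.

### 4.2 Priorities in the General System

We use a family of systems in which the optimal action can be found to first order.

**Definition 1.** A *test system* has classes $0,1,\dots,n$, all with service rate 1.

- Class 0 has known reward 8 and no arrivals.
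- For $j\ge1$, the parameter $\theta_j$ equals $0$ or $X_j$, each with probability $1/2$. The variable $X_j$ has finite support in $[11,13]$ and mean 12.
- Every class $j$ customer pays $(1+\alpha_j)\theta_j$, where $\alpha_j=(u_j-6\lambda_j)/18$ and $u_j$ is a small real number.

Call class $j\ge1$ *fresh* if it has two customers and has never been observed. For $F\subseteq\{1,\dots,n\}$ and $q\in\{0,1,2\}$, let $s(F,q)$ be the following state. The classes in $F$ are fresh, class 0 has $q$ customers, and every other class is empty and known to have $\theta_j=0$.

The *items* of this state are the classes in $F$, each with weight $\omega=1$, and the $q$ customers of class 0, each with weight $\omega=2/3$. Put $g_{jk}=\mathbb E|X_j-X_k|/8$ for distinct $j,k\in F$, and $g_{ja}=0$ when $a$ is a class 0 customer. The cost of an ordering of the items is
$$\Phi=\sum_{j\in F}\ \sum_{a\text{ before }j}\big(u_j\omega_a+\lambda_jg_{ja}\big). \tag{3}$$
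Let $\Phi_i$ be the least cost of an ordering whose first item belongs to class $i$.

**Lemma 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\sum_j(\lambda_j+|u_j|)\le\delta\le cn^{-3}$ and $\gamma=\delta^2$. Then, for any two nonempty classes $i,i'$ at $s(F,q)$,*
$$\big|G_i-G_{i'}-\gamma(\Phi_{i'}-\Phi_i)\big|\le Cn^4\delta^2\gamma .$$

The number $u_j$ acts as an index: its sign decides, to first order, between class $j$ and class 0. The term $\lambda_jg_{jk}$ depends jointly on two priors, and it can encode any oriented graph. An oriented graph is a directed graph without loops or pairs of opposite arcs. An arc $j\to k$ is *backward* in an ordering if $k$ precedes $j$.

**Lemma 2.** *Given an oriented graph on $\{1,\dots,n\}$ with at least one arc, one can construct in polynomial time a test system and a number $\Delta>0$ such that:*

*(i) $\Delta$ and all data of the system are ratios of polynomially bounded integers, and $\sum_j\lambda_j+2n\gamma\le1/2$;*

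*(ii) at every state $s(F,0)$ and for all $i,i'\in F$,*
$$\big|G_i-G_{i'}-\gamma\Delta(b_{i'}-b_i)\big|\le\gamma\Delta/4,$$
*where $b_i$ is the least number of backward arcs in an ordering of $F$ that starts with $i$.*

Class 0 is always empty in Lemma 2 and can be deleted.

**Theorem 2.** *(i) There is a stable system with three classes, all with unknown rewards and positive arrival rates, that has the following property. At some state, serving a certain class is the unique optimal action. After one more arrival to that class, serving it is not optimal.*

*(ii) For every tournament on $\{1,\dots,n\}$, there is a stable $n$-class system in which, for every arc $j\to k$, serving $j$ is the unique optimal action at $s(\{j,k\},0)$. In particular, there is a stable three-class system in which no index rule is optimal from all initial states.*

By Theorem 1, three is the smallest number of classes for which part (i) can hold.

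### 4.3 Computational Complexity

**Theorem 3.** *It is NP-hard, under polynomial-time Turing reductions, to find an optimal action. The same holds for approximating $V(s)$ within a sufficiently small inverse-polynomial relative error. Both statements hold for instances in which:*

- *all service rates equal 1 and the total load is at most $1/2$;*
- *each class starts with at most two customers;*
- *one observation reveals the reward of a class;*
- *all data are ratios of polynomially bounded integers.*

Unless P = NP, the value therefore has no approximation scheme that is polynomial in both the input length and $1/\varepsilon$. The differences in value used in the reduction are small, which leaves room for approximation at any fixed accuracy.

## 5. Near-Optimal Scheduling

### 5.1 Performance of the Whittle Index Policy

Let $V^W$ be the reward of the index rule given by (2).

**Proposition 1.** *There is a sequence of systems, with loads tending to infinity, along which $\limsup V^W/V\le(1+\ln2)/2$.*

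In these systems the index postpones exploring a class until its queue is long. By that time, more classes deserve exploration than the server can handle.

### 5.2 An Approximation Scheme at Bounded Load

**Assumption 1.** For some $M\ge1$, the initial state satisfies $\sum_k(\lambda_k+\gamma q_k)/\mu_k\le M$, and $\gamma/\mu_k\le M$ for every $k$.

**Assumption 2.** The beliefs that a class can reach within $n$ observations can be listed, with their means and transition probabilities, in time polynomial in $n$ and in the length $\ell_k$ of the description of the class.

Assumption 1 allows overload. Assumption 2 holds for two-valued rewards with beta or finitely supported priors, which includes the numerical model of Li, Peng, and Wu (2025). The instances of Theorem 3 satisfy both assumptions with $M=1$.

**Theorem 4.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$, one can compute a randomized policy with expected reward at least $(1-\varepsilon)V(s)$, and an estimate of $V(s)$ with relative error at most $\varepsilon$. The computation takes*
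$$f(\varepsilon,M)\sum_{k=1}^K\operatorname{poly}\big(\ell_k+q_k+\lambda_k/\gamma\big)$$
*arithmetic operations, counting exponentials and square roots as single operations. The classes are optimized jointly only through one finite Markov decision process, whose size depends on $\varepsilon$ and $M$ alone.*

The proof passes through an auxiliary problem in which each class makes a bounded number of moves.

**Definition 2.** A *batch problem* with parameters $(L,D,\bar r,M)$ has $L$ periods and independent projects. Project $k$ has a size $a_k\in(0,M]$ and a finite state set divided into layers $(\ell,j)$, with $1\le\ell\le L$ and $0\le j\le D$.

- A project either never enters, or enters at the start of a random period $\ell$ in a random state of layer $(\ell,0)$. We require $\sum_ka_k\mathbb P(k\text{ enters})\le M$.
- Within a period, the controller activates projects one at a time and observes each result. Activating project $k$ in a state $x$ with $j<D$ uses $a_k$ units of that period's budget and earns $a_kr_k(x)$, where $0\le r_k(x)\le\bar r$. The project moves to layer $(\ell,j+1)$.
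- Between periods, every project present moves from layer $(\ell,j)$ to layer $(\ell+1,j)$.

The law of each move depends only on the project's state. Let $U(b)$ be the optimal value when every period has budget $b$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Scale time and rewards so that $\gamma=1$ and $\sum_km_k(q_k+\lambda_k)=1$, and let $1/\varepsilon\ge2$ be an integer. Within the operation count of Theorem 4, one can construct a number $c_0$ and a batch problem, with parameters depending only on $\varepsilon$ and $M$, such that:*

*(i) $V(s)\le c_0+U(\varepsilon+\varepsilon^3)+O(M\varepsilon)$;*

*(ii) a batch policy with budget $\varepsilon+2\varepsilon^3$ and value $U'$ yields a scheduling policy with reward at least $c_0+U'-O(\varepsilon)$.*

**Lemma 4.** *For a batch problem and $b,\eta\in(0,1]$, one can compute a number $\hat U\ge U(b)-\eta$ and a policy with budget $(1+\eta)b$ and value at least $\hat U-\eta$. The computation makes one pass over the transition tables of each project and solves one Markov decision process. The cost per table entry and the size of this process depend only on $(L,D,\bar r,M,\eta)$.*

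## 6. Conclusion

When the priors of the classes interact, the optimal policy can lose the structure that an index suggests. Queue-length monotonicity holds for two classes, but with three it can fail and priorities can cycle. Exact optimization is strongly NP-hard. Under Assumptions 1 and 2, any fixed accuracy is nevertheless attainable with effort linear in the number of classes.

Two limitations remain. Our bound on $f(\varepsilon,M)$ is a tower of exponentials, so a practical scheme would require new ideas. We also do not know whether an approximation scheme exists without Assumption 1.

## Online Appendix: Proofs

Throughout, customers within a class are served in order of arrival, which loses no generality. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

### Proof of Theorem 1

Let $\bar\mu=\max(\mu_1,\mu_2)$, $c=\lambda_1+\lambda_2+\bar\mu$, and $\beta=c/(c+\gamma)$. Value iteration starts from $V_0=0$ and sets
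$$V_{n+1}=\beta\big[V_n+(\mathcal AV_n+\Gamma_n)/c\big],\qquad \Gamma_n=\max_{k:\,q_k\ge1}G_{k,n},\qquad G_{k,n}=\mu_km_k+\mathcal S_kV_n .$$
Rewards are nonnegative, so $V_n\uparrow V$ and $G_{k,n}\to G_k$.

On $\{q_k\ge1\}$, the operators $\mathcal A$ and $\mathcal S_k$ commute and $\mathcal Am_k=0$. Hence
$$G_{k,n+1}=(1-\beta)\mu_km_k+\beta\big[G_{k,n}+(\mathcal AG_{k,n}+\mathcal S_k\Gamma_n)/c\big].$$

Let $d_n=G_{1,n}-G_{2,n}$ on $\{q_1,q_2\ge1\}$. Set $d_n^+=0$ when $q_1=0$, and $d_n^-=0$ when $q_2=0$. Then $\Gamma_n=G_{2,n}+d_n^+$ on $\{q_2\ge1\}$, and $\Gamma_n=G_{1,n}+d_n^-$ on $\{q_1\ge1\}$.

The classes are independent, so $\mathcal S_1G_{2,n}=\mathcal S_1\mathcal S_2V_n=\mathcal S_2G_{1,n}$. These terms cancel on subtraction, which leaves a closed recursion:
$$\begin{aligned}d_{n+1}={}&(1-\beta)(\mu_1m_1-\mu_2m_2)+\frac\beta c\Big[\varphi(d_n)+\sum_j\lambda_jd_n(\boldsymbol q+\boldsymbol e_j,\boldsymbol\chi)\\&+\mu_1\mathbb E\,d_n^+(\boldsymbol q-\boldsymbol e_1,\boldsymbol\chi')-\mu_2\mathbb E\,d_n^-(\boldsymbol q-\boldsymbol e_2,\boldsymbol\chi')\Big].\end{aligned}$$
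Here $\varphi(x)=\bar\mu x-\mu_1x^++\mu_2x^-$ is nondecreasing.

Suppose that $d_n$ is nondecreasing in $q_1$ and nonincreasing in $q_2$. Then so are $d_n^+$ and $-d_n^-$, including their boundary values, and hence so is $d_{n+1}$. Since $d_0$ does not depend on $\boldsymbol q$, induction and passage to the limit prove the theorem. □

### Proof of Lemma 1

In this proof, $m_j$ denotes the posterior mean of $\theta_j$, with $\theta_0=8$ and $\alpha_0=0$. Let $\Lambda=\sum_j\lambda_j$. All implied constants are absolute.

**Step 1: Reduction to a holding cost.** Fix the arrivals, service requirements, and parameters. All non-idling policies end the first busy period at the same time $B$ and in the same state. For such a policy $\pi$, put
$$H^\pi=\mathbb E\int_0^B\sum_j(1+\alpha_j)\,q_j(t)\,m_j(t)\,dt .$$

A customer who arrives at $t$ and leaves at $t'\le B$ has discount factor $e^{-\gamma t}-\gamma(t'-t)+O(\gamma^2B^2)$. The busy period starts with $O(n)$ customers and has load at most $1/2$. Its length and its number of events therefore have third moments $O(n^3)$.

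Consequently, following $\pi$ until $B$ and acting optimally afterwards earns $c_1-\gamma H^\pi+O(\gamma^2n^3)$, where $c_1$ does not depend on $\pi$.

Let $H_i$ be the infimum of $H^\pi$ over policies that serve $i$ until the first event. The difference $G_i-G_{i'}$ is $1+\Lambda+\gamma$ times the difference between the values of these two first actions. Since $\Phi=O(n\delta)$ and $\gamma=\delta^2$, it suffices to prove
$$H_i=c_2+\Phi_i+O(n^4\delta^2), \tag{4}$$
with $c_2$ independent of $i$.

**Step 2: A potential function.** For a nonempty class $j$ and $w\ge0$, define
$$\phi_j(w)=m_j-w+(q_j-1)\,\mathbb E[(\theta_j-w)^+\mid\chi_j],\qquad\psi_j=\phi_j^+ .$$
For an empty class, put $\psi_j=0$. The function $\psi_j$ is convex and nonincreasing, and $\psi_j(0)=q_jm_j$. Let $W_j=-\psi_j'$, using the right derivative. Let $\nu_j$ be the measure on $(0,\infty)$ with $\nu_j((w,\infty))=W_j(w)$. Define
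$$J(s)=\sum_j\tfrac12q_j(q_j+1)m_j+\sum_{j<k}\int_0^\infty W_jW_k\,dw .$$

Consider one completion in class $i$. It lowers the first sum by $q_im_i$ in expectation. It also reveals $\theta_i$, so the new value of $\psi_i(w)$ has expectation $\phi_i(w)-m_i+w$. We have
$$\int W_iW_k\,dw=\int[\psi_i(0)-\psi_i(w)]\,\nu_k(dw),\qquad\int w\,\nu_k(dw)=q_km_k .$$
Thus the term of the pair $\{i,k\}$ changes in expectation by $\int\phi_i^-d\nu_k-q_km_k$. Summing gives
$$\mathcal S_iJ=-\sum_jq_jm_j+R_i,\qquad R_i:=\sum_{k\ne i}\int\phi_i^-\,d\nu_k\ge0 .$$

Call an action *greedy* if it serves a nonempty class for which the root of $\phi_i$ is largest. The measure $\nu_k$ has no mass above the root of $\phi_k$, so greedy actions have $R_i=0$.

Now telescope $J$ along the jump chain $s_0,s_1,\dots$ of the busy period, with actions $i_0,i_1,\dots$. Since $J$ vanishes at empty states,
$$H^\pi=J(s_0)+\frac1{1+\Lambda}\,\mathbb E\sum_t\big[R_{i_t}(s_t)+p(s_t)\big],\qquad p:=\mathcal AJ+\sum_j\alpha_jq_jm_j . \tag{5}$$
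Here $|p(s)|=O\big(\delta(1+\sum_jq_j)^2\big)$.

**Step 3: Paths without arrivals.** The event that the busy period has no arrival has probability $(1+\Lambda)^{-2|F|-q}=1-O(n\delta)$. It is independent of the parameters. By the moment bound in Step 1, its complement contributes $O(n\delta\cdot\delta n^3)$ to $\mathbb E\sum_tp(s_t)$. Its contribution to $\mathbb E\sum_tR_{i_t}$ is nonnegative, and is zero if the policy is greedy.

Let $\mathbb E^0$ denote expectation given no arrival. The functions $W_j$ that we need are as follows.

| State of class $j$ | $W_j(w)$ |
|---|---|
| unobserved, two customers | $\frac32\mathbf 1\{w<8\}$ |
| unobserved, three customers | $2\cdot\mathbf 1\{w<9\}$ |
| $\theta_j$ known | $q_j\mathbf 1\{w<\theta_j\}$ |

Without arrivals, a greedy policy processes the items one at a time, in an order that may be adaptive. A class 0 item takes one step. A fresh class takes one step, followed immediately by a second if its parameter is positive. Customers known to have zero reward are served last. Item $a$ thus takes $\frac32\omega_a$ steps in expectation.

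The first nongreedy action on such a path has $R_i\ge3$. Indeed, it either passes over a customer with known parameter at least 11, or serves a zero-reward customer while an item waits. On the other hand, $\sum_t|p(s_t)|=O(\delta n^3)\le1$ if $c$ is small. Switching to greedy actions at the first deviation therefore lowers $\mathbb E^0\sum_t(R_{i_t}+p)$. By (5),
$$H_i=J(s_0)+\min\ \mathbb E^0\sum_tp(s_t)+O(n^4\delta^2), \tag{6}$$
where the minimum is over greedy policies that start with class $i$.

**Step 4: Evaluation.** Only classes $j\in F$ contribute to $p$. Let $\Delta W_j$ be the change in $W_j$ caused by one more customer. The contribution of class $j$ is
$$\lambda_jm_j+(\lambda_j+\alpha_j)q_jm_j+\lambda_jI_j,\qquad I_j:=\sum_{k\ne j}\int\Delta W_j\,W_k\,dw .$$

The number of steps is fixed and $m_j$ is a martingale, so $\mathbb E^0\sum_tm_j$ does not depend on the policy. Write $a\prec j$ if item $a$ precedes $j$. Since $q_jm_j=12$ while $j$ is fresh,
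$$\mathbb E^0\sum_tq_jm_j=18+18\,\mathbb E^0\sum_{a\prec j}\omega_a . \tag{7}$$

Let $h$ be the total weight of unfinished items, including the one in progress. Let $h_a$ be its value during item $a$. For any set of items processed last,
$$\sum_a\omega_ah_a=\tfrac12\Big[\Big(\sum_a\omega_a\Big)^2+\sum_a\omega_a^2\Big], \tag{8}$$
whatever their order. The table gives three cases for $I_j$.

- If $j$ is fresh, then $\Delta W_j$ equals $\frac12$ on $(0,8)$ and $2$ on $(8,9)$. Every other unfinished item $a$ contributes $6\omega_a$, even during its second step. Hence $I_j=6(h-1)$.
- If $\theta_j=X_j$ is known, every other unfinished item $a$ contributes $12\omega_a$. The exception is a class $a$ in its second step, which contributes $\min(X_j,X_a)$.
- If $\theta_j=0$ is known, then $I_j=0$.

An item $a\prec j$ therefore adds $9\omega_a(h_a-1)$ to $\sum_tI_j$ in conditional expectation. Item $j$ itself adds $6(h_j-1)+\frac12\cdot12(h_j-1)=12(h_j-1)$.

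Given $\theta_j=X_j$, a later item $a$ adds
$$18\omega_ah_a-\tfrac12\big(12-\mathbb E[\min(X_j,X_a)\mid X_j]\big)\mathbf 1\{a\in F\}.$$
By (8), the sum of these terms depends only on $X_j$ and on the set of later items. That set is fixed before $\theta_j$ is observed. Moreover,
$$g_{ja}=\tfrac14\big(12-\mathbb E\min(X_j,X_a)\big)\qquad(a\in F). \tag{9}$$
Averaging over $\theta_j$ shows that the later items add $\sum_{a\succ j}(9\omega_ah_a-g_{ja})$ in expectation.

We combine the three parts, using (8) for the set of all items and $h_j-1=\sum_{a\succ j}\omega_a$. This gives
$$\mathbb E^0\sum_tI_j=\text{const}+\mathbb E^0\sum_{a\prec j}(g_{ja}-12\omega_a).$$
Together with (7) and $6\lambda_j+18\alpha_j=u_j$, we obtain $\mathbb E^0\sum_tp(s_t)=\text{const}+\mathbb E^0\Phi$. An adaptive ordering that starts with class $i$ has $\Phi\ge\Phi_i$, and a fixed ordering attains $\Phi_i$. Hence (6) implies (4). □

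### Proof of Lemma 2

Let $N$ be the number of arcs, and divide $[11,13]$ into $3N$ equal cells. Let $\bar F$ be the survival function of the uniform distribution on the $3N+1$ endpoints. On cell $i$ it equals $1-i/(3N+1)$.

Assign three consecutive cells to each arc $e$. Let $f_e$ take the values $1,-2,1$ on these cells and vanish elsewhere. The functions $f_e$ are orthogonal to one another, to the constants, and to $\bar F$. Also, $\int f_e^2=4/N$.

For $e=(j\to k)$, put $c_{je}=1$, $c_{ke}=1/(k-j)$, and $c_{ie}=0$ for all other $i$. Let $\tau=1/(4(3N+1))$, and give $X_i$ the survival function
$$\bar F_i=\bar F+\tau\sum_ec_{ie}f_e .$$
Each atom changes by at most $3\tau$, so this defines a distribution. Its mean is 12.

We have $\mathbb E\min(X_j,X_k)=11+\int_{11}^{13}\bar F_j\bar F_k$. Let $\bar g=\frac14\big(1-\int_{11}^{13}\bar F^2\big)$, which lies in $[0,1]$. By (9),
$$g_{jk}-\bar g=\frac{\tau^2}{N(j-k)}\quad\text{if }j\to k,$$
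and $g_{jk}=\bar g$ if $j$ and $k$ are not adjacent.

Set $\lambda_j=j\lambda$ and $u_j=-\lambda_j\bar g$. By (3), placing $k$ before $j$ rather than after it changes the cost of that pair by $(\lambda_j-\lambda_k)(g_{jk}-\bar g)$. For an arc $j\to k$, this equals $\Delta:=\lambda\tau^2/N$. For a nonadjacent pair it is zero. Hence $\Phi_{i'}-\Phi_i=\Delta(b_{i'}-b_i)$.

Take $\delta=n(n+1)\lambda$ and $\gamma=\delta^2$. The error in Lemma 1 is $O(\gamma n^8\lambda^2)$, while $\Delta\ge\lambda/(32n^6)$. Choosing $\lambda=1/(C'n^{14})$, with $C'$ a large absolute integer, gives (i) and (ii). □

### Proof of Theorem 2

(i) Take a test system with $n=2$ and with $X_1,X_2$ uniform on $\{11,13\}$, so that $g_{12}=1/8$. For small $t>0$, set
$$u_1=3t,\qquad u_2=-6t,\qquad\lambda_1=0,\qquad\lambda_2=96t,\qquad\delta=105t,\qquad\gamma=\delta^2 .$$
In (3), a class 0 customer costs $2t$ if it precedes class 1, and $-4t$ if it precedes class 2. Placing class 2 before class 1 costs $3t$, and the reverse order costs $6t$. Enumerating the orderings at $s(\{1,2\},q)$ gives
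$$(\Phi_0,\Phi_1,\Phi_2)=\begin{cases}(t,\ 2t,\ 3t),&q=1,\\(-t,\ -2t,\ 3t),&q=2.\end{cases}$$
By Lemma 1, for small $t$, class 0 is uniquely optimal when $q=1$ and class 1 is uniquely optimal when $q=2$.

Fix such a $t$. Give classes 0 and 1 arrival rate $\iota$. Let the reward of class 0 be an unknown constant, equal to $8-\iota$ or $8+\iota$ with equal probability. Coupling the two systems until the first added arrival shows that the values $G_k$ converge to their former values as $\iota\to0$. The strict inequalities therefore persist for small $\iota>0$.

(ii) Apply Lemma 2 with $F=\{j,k\}$, where $j\to k$. Then $b_j=0$ and $b_k=1$, so $G_j>G_k$. In a cyclic tournament on three classes, each class has the same fresh state in both of its comparisons. No index rule can select the winner of all three comparisons with probability one. □

### Proof of Theorem 3

Finding an ordering of a directed graph with the fewest backward arcs is NP-hard (Karp 1972). A pair of opposite arcs contributes exactly one backward arc to every ordering, so we may assume that the graph is oriented. Construct the system of Lemma 2.

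Every optimal action at $s(F,0)$ minimizes $b_i$, and is thus the first vertex of an optimal ordering of $F$. Start with all vertices and repeatedly delete the vertex returned. This produces an optimal ordering after $n$ queries.

For the second claim, it suffices to know the differences $G_i-G_{i'}$ within $\gamma\Delta/4$. By (1), they are determined by the mean rewards and by averages of $V$ over polynomially many successor states. These states also satisfy the restrictions of the theorem. At each of them $V\le14(2n+\delta/\gamma)$, which is polynomially bounded. Since $\gamma\Delta$ is inverse polynomial, an inverse-polynomial relative error in $V$ suffices. □

### Proof of Proposition 1

Let $\gamma=1$ and $w=\ln2$, and let all service rates be $n^2$. Class 0 has $n^3$ customers, no arrivals, and known reward $w/n^2$, so its index is $w$. Classes $1,\dots,n^3$ start empty and have arrival rate $n$. In each of them, all rewards equal 1 with probability $n^{-3}$, and otherwise all equal 0.

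**The index.** Consider an unobserved class with $q$ customers that is served continuously. Let $\sigma$ be its first completion time and $Q(t)$ its queue length. A busy period started by $Q$ customers serves $Q/(1-1/n)$ customers on average. The numerator in (2) is therefore at most
$$\frac1{n-1}\,\mathbb E\int_0^{\tau\wedge\sigma}e^{-t}Q(t)\,dt .$$
Arrivals occur at rate $n$, and each spends expected time at most $n^{-2}$ in this integral. The expectation is thus at most $q+1/n$ times the denominator in (2). Hence the index is at most $(q+1)/(n-1)$.

**The index policy.** Let $nZ(t)$ be the largest number of arrivals to any class by time $t$. The exponential moments of the Poisson law give $Z(t)\to t$ in $L^1$, and $\mathbb EZ(t)=O(1+t)$ uniformly in $n$. For fixed $t<w$, the index policy therefore serves only class 0 on $[0,t]$, with probability tending to one.

Credit all the expected reward of a class to its first completion. At time $t$ this credit is at most $e^{-t}n^{-3}(nZ(t)+n)$. Serving an unobserved class thus earns credit at rate at most $e^{-t}(Z(t)+1)$. Serving class 0 earns at the smaller rate $we^{-t}$. By dominated convergence,
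$$\limsup V^W\le\int_0^wwe^{-t}dt+\int_w^\infty(1+t)e^{-t}dt=w+2e^{-w}=1+\ln2 .$$

**A better policy.** At stage $k=1,2,\dots,n^3$, serve one customer of class $k$. If that class is empty, wait instead for an exponential time with rate $n^2$. On first seeing a reward of 1, devote the server to that class forever.

Fix $t>0$. With probability tending to one, stage $\lceil tn^2\rceil$ is reached, occurs at time $t+o(1)$, and finds $(t+o(1))n$ customers. It succeeds with probability $n^{-3}$, and then yields expected discounted reward $(1+t+o(1))ne^{-t}$. Summing over stages and applying Fatou's lemma gives $\liminf V\ge\int_0^\infty(1+t)e^{-t}dt=2$. □

### Proof of Lemma 3

**Step 1: Preliminaries.** Put
$$T=1/\varepsilon,\qquad n_k=q_k+\lambda_k,\qquad\bar n_k=\max(n_k,1),\qquad z_k=\bar n_k/\mu_k\le M .$$
Initial customers have arrival time zero. Let $N_k$ and $S_k$ be the number and total service requirement of the class $k$ customers who arrive by time $T$. Let $Y_k$ be the sum of all class $k$ rewards, each discounted at its customer's arrival time. No policy earns more than $Y_k$ from class $k$, and $\sum_k\mathbb EY_k=1$.

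From $\mathbb P(N_k\ge1)\le\min(1,Tn_k)$ and the Poisson covariance formula,
$$\sum_kz_k\mathbb P(N_k\ge1)\le TM,\qquad\mu_k\mathbb E[Y_kS_k]=\mathbb E[Y_kN_k]\le2T\bar n_k\,\mathbb EY_k . \tag{10}$$

Call class $k$ *urgent* from the first moment at which $\mu_km_k>\varepsilon^{-2}$. Along the infinite reward sequence of the class, $m_k$ is a nonnegative martingale. By the maximal inequality, this sequence makes the class urgent with probability at most $\varepsilon^2\mu_km_k$, evaluated at the initial belief. Let $Z_k$ equal $S_k$ on that event and zero otherwise. Then
$$\sum_k\mathbb EZ_k\le\sum_k\frac{Tn_k}{\mu_k}\,\varepsilon^2\mu_km_k=\varepsilon . \tag{11}$$

Let $h_k(q)\le q+\lambda_k$ be the expected discounted number of completions by a server dedicated to class $k$, starting with $q$ customers. Computing the discounted idle time gives
$$h_k(q)=\mu_k\Big(1-\frac{\zeta^q}{1+\lambda_k-\lambda_k\zeta}\Big),$$
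where $\zeta\in(0,1)$ solves $\lambda_k\zeta^2-(1+\lambda_k+\mu_k)\zeta+\mu_k=0$. Let $c_0$ be the sum of $m_kh_k(q_k)$ over the classes that are urgent initially.

**Step 2: The batch problem.** Every other class becomes a project of size $a_k=\varepsilon^5z_k$. Set $L=\varepsilon^{-2}$ and $D=\varepsilon^{-7}+L$.

At the start of period $\ell$, all customers who arrive by time $\ell\varepsilon$ become available. A project enters when its first customer becomes available. An activation serves the available customers for time $a_k$, and stops early if none remain or if the class becomes urgent.

An activation pays $e^{-(\ell-1)\varepsilon}$ times the rewards that it collects. If it makes the class urgent, it also pays the *bonus* $e^{-(\ell-1)\varepsilon}m_kh_k(q)$, where $m_k$ is the new mean and $q$ is the number of available customers left. The bonus is the conditional expectation of $e^\varepsilon$ times the discounted reward of a dedicated server that takes over the class at time $\ell\varepsilon$.

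A project *closes* when its class becomes urgent, or when more than $\varepsilon^{-2}\bar n_k$ of its customers have become available. Activations of a closed project serve no one and pay nothing. The state of an open project records its layer, its belief, and the numbers of customers made available and served.

Define $a_kr_k(x)$ as the expected payment of an activation. By optional stopping, it is at most $(\varepsilon^{-2}/\mu_k)\cdot3\varepsilon^{-2}\bar n_k$. We may thus take $\bar r=3\varepsilon^{-9}$. The bound on the total expected size follows from (10). The transition tables involve only Poisson probabilities and at most $\varepsilon^{-2}\bar n_k$ belief updates, so Assumption 2 gives the operation count.

**Step 3: Proof of (i).** Let $\pi$ be an optimal scheduling policy. The batch controller simulates $\pi$ on the same arrivals, service requirements, and rewards. In period $\ell$ it follows $\pi$ over $((\ell-1)\varepsilon,\ell\varepsilon]$. It activates project $k$ whenever $\pi$ is about to serve class $k$ beyond the point that the project has reached.

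If a project is closed, has used $D$ activations, or does not fit the remaining budget, the controller abandons it. The later data of abandoned or initially urgent classes are generated by private randomization. The extra information in the simulation does not change the law of any move of a project still in use, given its state. The expected payment is therefore at most $U(\varepsilon+\varepsilon^3)$.

In any period, $\pi$ uses in full every activation of a project except possibly the last. The budget needed in a period is thus at most $\varepsilon+\sum_ja_j\mathbf 1\{N_j\ge1\}$. Likewise, project $k$ needs at most $S_k/a_k+L$ activations in all. So project $k$ is abandoned only through urgency, unless the following event occurs:
$$E_k=\{N_k>\varepsilon^{-2}\bar n_k\}\cup\{S_k>\varepsilon^{-2}z_k\}\cup\Big\{\sum_ja_j\mathbf 1\{N_j\ge1\}>\varepsilon^3\Big\}.$$
Markov's inequality, independence across classes, and (10) give
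$$\sum_k\mathbb E[Y_k\mathbf 1_{E_k}]\le4T\varepsilon^2+\varepsilon^2(M+TM)=O(M\varepsilon).$$

Outside $E_k$, consider the class $k$ customers that $\pi$ completes by time $T$. Up to and including the one that triggers urgency, the project completes each of them in the same period or earlier. It is therefore paid at least as much for them.

If the project becomes urgent in period $\ell$, then $\pi$ starts the remaining customers no earlier than $(\ell-1)\varepsilon$. Delaying that part of the schedule by $\varepsilon$ makes it feasible for a dedicated server that starts at $\ell\varepsilon$. The bonus thus covers those customers in expectation.

Finally, $c_0$ bounds the reward from initially urgent classes, and the expected reward after time $T$ is at most $(T+1)e^{-T}=O(\varepsilon)$. This proves (i).

**Step 4: Proof of (ii).** Ignore customers who arrive after time $T$. Give preemptive priority to the urgent classes, serving them in any non-idling order. Run the batch policy on a clock that stops while urgent customers are in service.

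On that clock, period $\ell$ starts at $\varepsilon+(\ell-1)(\varepsilon+2\varepsilon^3)\ge\ell\varepsilon$, so its customers have already arrived. It ends by $\ell\varepsilon+3\varepsilon$. The batch policy is shown only the information of the batch problem, so its decisions have the same law as there.

Assign each customer counted in $c_0+U'$ a nominal completion time:

- $(\ell-1)\varepsilon$, if the customer is served in period $\ell$;
- the dedicated completion time minus $\varepsilon$, if the customer is counted in a bonus;
- the dedicated completion time, if the class is urgent initially.

Then $c_0+U'$ is the expected total reward discounted at nominal times. Each nominal time is at least the arrival time minus $\varepsilon$.

The other urgent classes delay class $k$ by at most $Z_{-k}=\sum_{j\ne k}Z_j$ in total. A counted class $k$ customer who arrives by $T$ therefore leaves at most $4\varepsilon+Z_{-k}$ after its nominal time. Since $Z_{-k}$ is independent of $Y_k$, inequality (11) bounds the loss by
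$$e^\varepsilon\Big(\sum_k\mathbb E\big[Y_k(4\varepsilon+Z_{-k})\big]+e^{-T}\Big)=O(\varepsilon).\qquad\square$$

### Proof of Lemma 4

Let $1/\xi$ be a large integer. Implied constants depend only on $(L,D,\bar r,M)$. We transform the problem three times. At each step, a policy for either problem yields a policy for the other, with loss $O(\xi)$.

**Step 1: Finitely many types.** Define the *type* of a state by backward induction on its rank $\ell+j$. The type records:

- the layer;
- the reward $r_k(x)$, rounded down to a multiple of $\xi$;
- for each possible move, the law of the next type, rounded to a fixed finite $\xi$-net in total variation.

The number $\sigma$ of possible types depends only on $(L,D,\bar r,\xi)$. The types form a controlled Markov chain common to all projects. Replace each project by this chain, keeping its size and the law of its entry type.

Couple each move of an original project with the corresponding move of its replacement, using a maximal coupling of the next types. Given entry, the types ever disagree with probability at most $(L+D)\xi$.

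A controller of either system can generate the other system through these couplings and copy a policy for it. After a disagreement, it continues that project only in simulation. The loss is at most $MD\big(\xi+\bar r(L+D)\xi\big)=O(\xi)$.

**Step 2: Small projects.** Let $\kappa=(\xi/\sigma)^2$. Call a project *small* if $a_k\le\kappa$, and *large* otherwise. Let $e(x)$ be the expected total size of the small projects that enter in type $x$. Replace them by $\lfloor e(x)/\kappa\rfloor$ projects of size $\kappa$ that enter in type $x$ with certainty.

Consider any policy in either system. Let $I(x)$ be the total size of the small projects that ever reach type $x$, and let $u(x)\le I(x)$ be the total size activated there. Let $P$ and $Q$ be the transition matrices for activations and for period changes. Then
$$I(y)=e(y)+\sum_x\big[u(x)P(x,y)+(I(x)-u(x))Q(x,y)\big]+\zeta(y). \tag{12}$$
The error $\zeta(y)$ consists of a rounding error of at most $\kappa$, independent centered entry terms, and martingale differences from the moves. The variances of these terms sum to at most
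$$(L+D+1)\sum_{k\text{ small}}a_k^2\,\mathbb P(k\text{ enters})\le(L+D+1)\kappa M .$$
Thus $\mathbb E|\zeta(y)|=O(\sqrt\kappa)$, uniformly over policies.

To copy a policy from one system to the other, use the real large projects and simulate the small ones. At the end of each period, visit that period's types in increasing rank. At type $x$, activate real small projects for as long as their total size does not exceed the simulated amount $u(x)$. This respects the budget.

Write $I'$ and $u'$ for the real amounts. Either all real small projects of type $x$ are activated, or the total comes within $\kappa$ of $u(x)$. Hence
$$0\le u(x)-u'(x)\le\kappa+|I(x)-I'(x)| .$$
Let $d_r$ be the sum of $\mathbb E|I(x)-I'(x)|$ over types of rank $r$, with $d_0=0$. Subtracting the two versions of (12) gives $d_{r+1}\le3d_r+O(\sigma\sqrt\kappa)$. There are at most $L+D$ ranks, so the expected loss is $O(\sigma\sqrt\kappa)=O(\xi)$.

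**Step 3: Large projects.** Round each large size down to a multiple of $\xi\kappa$. This loses at most a fraction $\xi$ of the reward. Conversely, a policy for the rounded sizes can be run with the true sizes, using budget $b/(1-\xi)$ and earning at least as much.

Let $p_k$ be the entry probability of large project $k$, so that $\sum_kp_k\le M/\kappa$. At most $M/(\xi\kappa^2)$ large projects have $p_k>\xi\kappa$. Keep these individually.

Replace each remaining large project by a Poisson$(p_k)$ number of independent copies, each conditioned to enter. The entry process changes in total variation by at most $\sum p_k^2\le\xi M$. The numbers of these entrants of each size and type are now independent Poisson variables, so their original labels carry no information. Retain only the first $1/(\xi\kappa)$ of them. By Markov's inequality, this cap matters with probability at most $\xi M$. The total reward never exceeds $L\bar r$, so both changes cost $O(\xi)$.

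**Step 4: The finite problem.** The state of the resulting problem consists of:

- the period and the budget used, which is a multiple of $\xi\kappa$;
- the number of projects present of each size and type;
- the set of individually kept projects that have not yet entered;
- the number of Poisson entrants so far.

The number of states is bounded in terms of $(L,D,\bar r,M,\xi)$, and the process is acyclic. Solve it by backward induction, and let $\hat U$ be its value.

Copying an optimal policy forward through the three steps gives $\hat U\ge U(b)-O(\xi)$. Copying the computed policy backward gives a policy for the original problem with budget $b/(1-\xi)$ and value at least $\hat U-O(\xi)$. The types, the amounts $e(x)$, and the Poisson means are found in one pass over the projects. Taking $\xi$ small enough completes the proof. □

### Proof of Theorem 4

If $\sum_km_k(q_k+\lambda_k/\gamma)=0$, then $V(s)=0$. Otherwise, use the scaling of Lemma 3.

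Under first-come-first-served, a customer who arrives at time $t\le1$ has expected departure time at most $t+2M$, by Assumption 1. Departure times under this rule are independent of the rewards. Jensen's inequality gives
$$V(s)\ge e^{-2M}\sum_km_k\big(q_k+(1-e^{-1})\lambda_k\big)\ge\tfrac12e^{-2M}.$$

Apply Lemma 3 with accuracy $\varepsilon_0$. Then apply Lemma 4 with $b=\varepsilon_0+\varepsilon_0^3$ and $\eta=\varepsilon_0^2/2$, so that $(1+\eta)b\le\varepsilon_0+2\varepsilon_0^3$. The resulting scheduling policy $\pi$ satisfies
$$V(s)\ \ge\ V^\pi(s)\ \ge\ c_0+\hat U-O(\varepsilon_0)\ \ge\ V(s)-O(M\varepsilon_0).$$
Choose $\varepsilon_0$ as the reciprocal of an integer, below a small constant times $\varepsilon e^{-2M}/M$. Then $\pi$ and the estimate $c_0+\hat U$ have the required accuracy. The operation count follows from Lemmas 3 and 4. □
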